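# Reading Between the Lines, at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Text leaves out steps of reasoning. A reader can learn to restore them one layer at a time, but each layer is then trained on the guesses of earlier layers, and errors compound. We determine for which classes of rules this can be overcome. We consider noiseless text that states all premises, and rules in a known order, each with a known (possibly empty) list of exceptions and an unknown default from a class $\mathcal C$. Efficiency means non-uniform polynomial time.

We prove two equivalences, which hold for every such class and place no restriction on the learning strategy. Chains of arbitrary depth can be learned efficiently at *some* constant rate of adversarial omissions if and only if $\mathcal C$ can be weakly learned at some constant rate of one-sided contamination. They can be learned in time polynomial in $1/\eta$ whenever each step is stated with probability at least $\eta$ if and only if $\mathcal C$ is reliably learnable. The second equivalence persists if steps are omitted independently at random.

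In particular, under a subexponential Learning with Errors assumption, no constant rate of adversarial omissions can be tolerated for chains of linear threshold rules.

## 1 Introduction

A physician's note lists a patient's test results and some of the conclusions drawn from them. It may record an infection and a prescription, and skip the finding that led from one to the other. Another note skips a different step. A machine that reads many such notes should be able to learn the whole line of reasoning, even if no note spells it out.

Michael [2009] formalized this goal, treating text as a partial view of a hidden event. He showed that rules should be chained, and learned in layers, with the conclusions of each layer filling in the training data of the next (see also [Michael, 2014]). His guarantee covers a constant number of layers. Each layer must be accurate enough for the next one to meet no wrong conclusion in training, and this demand grows exponentially with depth.

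Other work avoids the difficulty in two ways. Rivest and Sloan [1988] learn circuits gate by gate, using hypotheses that abstain rather than err. Work on chain-of-thought learning assumes that all steps are shown, in which case ordinary learnability of single steps suffices [Malach, 2024; Joshi *et al.*, 2025]. Joshi *et al.* [2026] show that complete traces can become hard to learn from when they come from several reasoners.

In this work there is one reasoner, whose traces are correct but incomplete. We ask what property of a class of rules makes deep chains learnable from such traces. The answer is tolerance to *adversarial noise on one label*, although the text itself contains no noise. We give an algorithm that turns this tolerance into a learner for chains of any depth. We then show how to extract the same tolerance from any learner for chains.

The algorithm carves out a region of abstention with a one-sided learner, an idea that Kalai and Kanade [2021] used for covariate shift. Our main contribution is the pair of converses, Theorems 6.2 and 7.2. Their proofs arrange for the genuine examples of each rule to be mixed with cases whose cause was left unsaid, in exactly the proportion found in a given noisy learning problem. The converses use non-uniformity; the algorithm needs none of its own.

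## 2 Text as a Derivation with Missing Steps

An event $\mathtt{evn}=(x,y)$ consists of ***premises*** $x\in\{0,1\}^n$ and ***steps*** $y\in\{0,1\}^T$. The premises are drawn from an arbitrary distribution $\mathcal D$. Let $\mathcal C$ be a class of Boolean functions, closed under adding irrelevant variables.

In a ***chain over*** $\mathcal C$, step $t$ has a list of ***exceptions*** of the form "literal $\to$ bit" and a ***default*** $c_t\in\mathcal C$, both over $(x,y_{<t})$. The first exception whose literal holds determines $y_t$. If none holds, then $y_t=c_t(x,y_{<t})$. The lists are programmed knowledge, given to the learner, and may be empty. The defaults are unknown. The ***depth*** of a chain is the length of its longest path of dependencies.

An author is a stochastic sensor that maps an event to a text, by masking some of its steps. Say that a sensor is ***$\eta$-mentioning*** if, for every event and every $t$, it leaves $y_t$ unmasked with probability at least $\eta$. Its choices may be correlated, and may depend on the event. The parameter $\eta$ plays the role of the bound on concealment in [Michael, 2007]. The ***independent*** sensor mentions each step with probability exactly $\eta$, independently of everything else.

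A knowledge base $\varrho$ is a circuit that, given premises, outputs values for all steps or abstains. It is ***$(1-\varepsilon)$-sound*** if it outputs a wrong string with probability at most $\varepsilon$. It is ***$(1-\varepsilon)$-complete*** if it abstains with probability at most $\varepsilon$.

**Definition 1 (Learning from Text)** *Chains over $\mathcal C$ are **learnable from** a family of $\eta$-mentioning sensors if there is a learner with the following guarantee for every chain, distribution, and sensor in the family. Given the exception lists, the parameters, and independently drawn texts, it runs in time polynomial in $n,T,1/\eta,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, it returns a $(1-\varepsilon)$-sound and $(1-\varepsilon)$-complete knowledge base.*

Throughout, learners may use polynomially long advice that depends only on their numerical parameters. The depth of a chain may be as large as $T$.

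## 3 Learning from Contaminated Examples

We now set chains aside and consider a single rule. For a Boolean function $h$, write $P(h)$ for the probability that $h=1$ under $P$. Distributions $(P,Q)$ on $\{0,1\}^n$ form a ***pair of purity*** $\alpha$ ***for*** a bit $b$ if some $c\in\mathcal C$ has
$$Q(c=b)=0\qquad\text{and}\qquad P(c=b)\ge\alpha .$$
Thus $Q$ holds clean examples of one label. The distribution $P$ holds examples of the other label, of which a fraction $1-\alpha$ may be arbitrary. This is a one-sided relative of malicious errors [Kearns and Li, 1993].

**Definition 2 (Weak Learning at a Given Purity)** *$\mathcal C$ is **weakly learnable at purity** $\alpha$ if a learner, given $b$ and samples from any pair of purity $\alpha$ for $b$, runs in time $\mathrm{poly}(n,1/\alpha)$ and returns, with probability at least $3/4$, a circuit $h$ with $P(h)-Q(h)\ge 1/\mathrm{poly}(n,1/\alpha)$.*

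**Definition 3 (Reliable Learning)** *$\mathcal C$ is **reliably learnable** if a learner, given $b$, $\varepsilon$, and samples from any $P$ and $Q$, runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns, with probability at least $3/4$, a circuit $h$ such that $Q(h)\le\varepsilon$, and $P(h)\ge P(c=b)-\varepsilon$ for every $c\in\mathcal C$ with $Q(c=b)=0$.*

Definition 3 is the two-oracle form of reliable learning for both labels [Kalai *et al.*, 2012; Kalai and Kanade, 2021]. The two notions are connected by boosting with capped weights, as in [Barak *et al.*, 2009].

**Lemma 3.1 (One-Sided Boosting)** *Assume that $\mathcal C$ is weakly learnable at purity $\alpha$. Given $b$, $\beta$, and samples from $P$ and $Q$, one can find in time $\mathrm{poly}(n,1/\alpha,1/\beta)$, with probability at least $3/4$, a circuit $h$ such that $Q(h)\le\beta$, and $P(h)\ge P(c=b)-\alpha-\beta$ for every $c\in\mathcal C$ with $Q(c=b)=0$.*

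**Proof:** Fix the best such $c$. Draw $N$ points from each distribution, and let $\hat P$ be the empirical version of $P$. Run the following for each multiple $\theta$ of $\beta/4$ in $[0,1-\alpha]$.

Let $p$ range over distributions on the $P$-points with weights at most $1/((1-\theta)N)$, and $q$ over all distributions on the $Q$-points. If $\theta\le\hat P(c=b)-\alpha$, then $p(c\ne b)\le(1-\alpha-\theta)/(1-\theta)\le1-\alpha$, so every $(p,q)$ has purity $\alpha$.

In round $i$, choose $(p_i,q_i)$ by online linear optimization. Repeat the weak learner until it finds $h_i$ with $p_i(h_i)-q_i(h_i)\ge\gamma$, where $\gamma$ is its advantage, abandoning this $\theta$ after polynomially many failures. Use $p(h_i)-q(h_i)$ as the loss.

With entropic regularization the regret over $R$ rounds is $O(\sqrt{R\log N})$ [Shalev-Shwartz, 2012]. After $R=O(\gamma^{-2}\log N)$ rounds, the average $F$ of the $h_i$ therefore has $\mathbb E_pF>\mathbb E_qF$ for all admissible $p,q$. Let $h=1$ where $F$ exceeds its maximum on the $Q$-points. Then $h$ vanishes on those points. Also $\hat P(h)>\theta$, since otherwise some admissible $p$ would be supported where $h=0$.

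Return the $h$ with the largest $\hat P(h)$. Its description length depends on $N$ only through $\log N$. A polynomial $N$ thus makes the empirical probabilities of $c$ and of all possible outputs accurate to within $\beta/4$, which gives the claim. □

Taking $\alpha=\beta=\varepsilon/2$, a single weak learner that works at every purity gives a reliable learner. Conversely, a reliable learner with $\varepsilon=\alpha/3$ is a weak learner at purity $\alpha$.

## 4 Which Rule Should be Blamed?

When a text conflicts with our conclusions, the fault may lie with an earlier step that the text omits. We blame the first *visible* conflict regardless. The first *wrong* step is visible with probability at least $\eta$, so a fraction $\eta$ of the blame is deserved, however long the chain is.

**Theorem 4.1 (Learning at Any Depth)** *If $\mathcal C$ is weakly learnable at purity $\alpha$, and $\eta>\alpha$, then chains over $\mathcal C$ can be learned from all $\eta$-mentioning sensors in time polynomial in $n,T,1/\alpha,1/(\eta-\alpha),1/\varepsilon,1/\delta$.*

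**Proof:** We maintain predictions $\hat y(x)$ for the first $t$ steps, which respect the exception lists, and a set $A$ of premises on which we do not abstain. Let $\mathrm{err}$ be the probability that $x\in A$ and $\hat y\ne y_{\le t}$. Let $\mathrm{con}$ be the probability that $x\in A$ and the text contradicts $\hat y$. The latter can be estimated from text, and
$$\eta\cdot\mathrm{err}\le\mathrm{con}\le\mathrm{err}.$$

Put $\sigma=(\eta-\alpha)/4$, and let $\beta\le\min(\sigma,\varepsilon)$ be fixed later. Let $M\ge1/\beta$ bound the sample size in Lemma 3.1, and put $e_1=\beta/(100M)$.

Our weak learner handles purity $1$, so $\mathcal C$ is PAC learnable [Schapire, 1990]. Let $M'$ be the PAC sample size for error $\eta e_1/2$ and failure probability $\delta/(3T)$. Put $e_0=\delta\eta e_1/(6TM')$. We alternate two operations.

*Extension: from $\mathrm{err}\le e_0$ on $t$ steps to $\mathrm{err}\le e_1$ on $t+1$ steps.* Let $E$ be the event that $x\in A$, no exception of step $t+1$ applies to $(x,\hat y)$, and the text mentions $y_{t+1}$. Run the PAC learner on examples $((x,\hat y),y_{t+1})$ conditioned on $E$. If $\Pr[E]\le\eta e_1/2$, any default will do, so a time limit can be imposed.

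Otherwise, the chance that any of the $M'$ examples has a wrong $\hat y$ is at most $2M'e_0/(\eta e_1)=\delta/(3T)$. So, except with probability $2\delta/(3T)$, the learned default is wrong, jointly with $E$ and a correct prefix, with probability at most $\eta e_1/2$. Dropping the requirement that $y_{t+1}$ be mentioned costs a factor $1/\eta$. The new error is at most $e_0+e_1/2\le e_1$.

*Cleaning: from $\mathrm{err}\le e_1$ to $\mathrm{err}\le e_0$.* For $s\le t$ and a bit $b$, let $Z_{s,b}$ be the set of $x\in A$ on which no exception of step $s$ applies to $(x,\hat y_{<s})$, and $\hat y_s\ne b$. Say that a text ***blames*** $(s,b)$ if $x\in Z_{s,b}$ and $s$ is the first mentioned step that contradicts $\hat y$. The blame is ***deserved*** if $\hat y_{<s}=y_{<s}$, in which case $c_s(x,\hat y_{<s})=b$.

Let $B_{s,b}$ and $B'_{s,b}$ be the probabilities of blame and of deserved blame. Then $\sum B_{s,b}\le\mathrm{con}$. No exception applies at the first wrong step, so $\sum B'_{s,b}\ge\eta\cdot\mathrm{err}\ge\eta\cdot\mathrm{con}$. Hence some $(s,b)$ satisfies
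$$B'_{s,b}\ge(\eta-\sigma)B_{s,b}+\sigma\cdot\mathrm{con}/(2t).$$
If $\Pr[Z_{s,b}]\le\beta$, consider removing all of $Z_{s,b}$ from $A$.

Otherwise, let $P$ be the law of $(x,\hat y_{<s})$ given that $(s,b)$ is blamed, and $Q$ its law given $x\in Z_{s,b}$. We have $P(c_s=b)\ge\alpha+3\sigma$ and $Q(c_s=b)\le\mathrm{err}/\beta\le1/(100M)$. Thus $M$ samples from $Q$ are within statistical distance $1/100$ of samples from $Q$ conditioned on $c_s\ne b$. With probability above $1/2$, Lemma 3.1 returns $h$ with $P(h)\ge2\sigma$ and $Q(h)\le2\beta$. Consider removing the part of $Z_{s,b}$ where $h=1$.

In either case, the set removed has probability at most $2\beta$ and carries at least a fraction $\sigma^2/t$ of $\mathrm{con}$. We try both options for all $(s,b)$, with repetitions and time limits, and test the candidates on fresh texts. While $\mathrm{con}\ge\eta e_0/2$, this finds in polynomial time a set of probability at most $3\beta$ that carries a fraction $\sigma^2/(2T)$ of $\mathrm{con}$. Remove it, and repeat until an estimate certifies $\mathrm{con}\le\eta e_0$. Then $\mathrm{err}\le e_0$. Polynomially many repetitions bound the total failure probability of cleaning by $\delta/3$.

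After $T$ alternations, $\mathrm{err}\le e_0\le\varepsilon$, and the probability of abstaining is at most
$$3\beta T\Bigl(1+\frac{2T}{\sigma^2}\ln\frac{2}{\eta e_0}\Bigr).$$
Since $1/e_0$ is polynomial in $1/\beta$ and the other parameters, an inverse polynomial $\beta$ makes this at most $\varepsilon$. □

The thresholds $e_0$ and $e_1$ are the same for every step. Errors are converted into abstentions, which only add up.

## 5 From Readers to Weak Learners

For the converses, we give each step its own block of $n$ premises and its own pair $(P,Q)$. A block has one of three ***types***. Type $\mathsf Q$ is a draw from $Q$. Type $\mathsf G$ is a genuine example from $P$, on which the default outputs $1$. Type $\mathsf B$ is a contaminant from $P$, on which it outputs $0$.

A ***plan*** consists of exception lists over $T$ steps, and a joint distribution of types $\tau\in\{\mathsf Q,\mathsf G,\mathsf B\}^T$ and a set $K$ of mentioned steps. It determines $y$, by taking the default of step $t$ to be $1$ exactly when $\tau_t=\mathsf G$. We require $\Pr[y_T=1]\in[0.4,0.6]$.

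The plan is ***$\eta$-mentioning*** if $\Pr[t\in K\mid\tau]\ge\eta$ always. It is ***independent*** if $K$ is independent of $\tau$ and contains each step independently with probability $\eta$. Let $V_t=(K,y_K,y_T,\tau_{t+1},\dots,\tau_T)$. The ***imbalance at purity*** $\alpha$ is
$$\sum_t\sum_v\bigl|(1-\alpha)\Pr[\tau_t=\mathsf G,V_t=v]-\alpha\Pr[\tau_t=\mathsf B,V_t=v]\bigr|.$$
Call step $t$ ***balanced*** if its inner sum vanishes. The block of a balanced step looks like a draw from $P$ or from $Q$, even given the text and all later types.

The next proof combines a hybrid argument with the minimax technique of [Impagliazzo, 1995].

**Lemma 5.1 (Extraction)** *Fix an $\eta$-mentioning plan whose imbalance at purity $\alpha<1$ is at most $1/(20M)$. Suppose that a learner for chains over $\mathcal C$, with $nT$ premises, $T$ steps, and $\varepsilon=\delta=1/20$, uses time $S$ and fewer than $M$ texts. Suppose that it succeeds for all $\eta$-mentioning sensors or, if the plan is independent, for the independent sensor. Then $\mathcal C$ on $n$ variables has a weak learner at purity $\alpha$ whose time, advice, and inverse advantage are polynomial in $n,T,S,M$.*

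**Proof:** Take $b=1$. The case $b=0$ follows by complementing all steps and rewriting the lists accordingly. Call $(c,P,Q)$ an ***instance*** if $c\in\mathcal C$, $Q(c)=0$, and $P(c)=\alpha$ exactly.

Let $\mu$ be any finitely supported distribution over instances, and draw $(c_t,P_t,Q_t)$ from $\mu$ independently for each step. The default of step $t$ is $c_t$, applied to block $t$. To generate a text, draw $(\tau,K)$ from the plan. Draw block $t$ from $Q_t$, from $P_t$ given $c_t=1$, or from $P_t$ given $c_t=0$, according to its type. The premises are independent of $K$ given $\tau$, so the resulting sensor is of the required kind.

Generate $M-1$ training texts and one test event. The learner's knowledge base predicts $y_T$ of the test event with probability at least $0.85$.

Let $H_t$ be this experiment with blocks $1,\dots,t$ always drawn from their $Q$, while the steps still follow the plan. In $H_T$ the test premises are independent of the answer, so the success probability is at most $0.6$. Let $H'_t$ be $H_{t-1}$ with block $t$ drawn from $P_t$ whenever $\tau_t\ne\mathsf Q$.

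The data in $H_{t-1}$ depend on the plan only through $(\tau_t,V_t)$. So the statistical distances between $H_{t-1}$ and $H'_t$ sum to at most $M$ times the imbalance, which is at most $0.05$. For some $t$, therefore, the success probability in $H'_t$ exceeds that in $H_t$ by at least $\gamma=1/(5T)$.

These two experiments use instance $t$ only through samples from $P_t$ and $Q_t$. Fix all other randomness, including the other instances, so as to preserve the gap. This gives a polynomial-size circuit $A$ on $2M$ points with
$$\mathbb E_\mu\bigl[A(P^M,Q^M)-A(Q^M,Q^M)\bigr]\ge\gamma .$$

The size bound does not depend on $\mu$, and there are finitely many circuits of that size. Map each instance to the vector of gaps of these circuits. The convex hull of the vectors misses the open convex set where all coordinates are below $\gamma$. A separating hyperplane gives a distribution over circuits with expected gap at least $\gamma$ on *every* instance.

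By Hoeffding's inequality, the average $\bar A$ of some $O(Mn/\gamma^2)$ circuits approximates this mixture to within $\gamma/4$ on all $2^{2Mn}$ inputs. Its gap is at least $\gamma/2$ on every instance. These circuits are the advice.

Finally, let $(P,Q)$ have purity $\alpha$. Some mixture of $P$ and $Q$ forms an instance with $Q$. Let $f(\ell)$ be the mean of $\bar A$ when a random $\ell$ of its first $M$ inputs come from $P$ and all others from $Q$. An average of the differences $f(\ell)-f(0)$ is at least $\gamma/2$, so $f(\ell)-f(\ell-1)\ge\gamma/(2M)$ for some $\ell$.

Pick a random circuit from the advice, and leave a random one of its first $M$ inputs free. Fill a random $\ell-1$ others of these from $P$, and all remaining inputs from $Q$. The resulting $h$ has $\mathbb E[P(h)-Q(h)]\ge\gamma/(2M)$. Try every $\ell$, repeat, and select by sampling. □

It remains to construct plans of small imbalance. This is a purely probabilistic task.

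## 6 The Necessity of Tolerating Contamination

Suppose that a line of reasoning appears to start at some step. If its block has type $\mathsf G$, the default explains the start. If it has type $\mathsf B$, we supply a deeper cause and let the author omit it. That cause has a block of its own and may need a cause in turn.

The difficulty is that the author may omit little, and so must not be forced to omit any particular step. We give each step many possible causes, and branch occasionally to keep their total number polynomial.

**Lemma 6.1 (Plans with Few Omissions)** *For every $\eta\in(0,1)$ and positive integer $a$ there is $\alpha<1$ such that, for all large $n$, some $\eta$-mentioning plan has $T\le n^3$ steps, depth $O(\log^2n)$, and imbalance at most $1/(20n^a)$ at purity $\alpha$.*

**Proof:** Fix the constants $\kappa=(1-\eta)/100$, $w=\lceil1/(1-\eta)\rceil$, and $J=2a+14$. Choose $\alpha\in[1/2,1)$ with $2(1-\alpha)^\kappa\le w^{-2J(a+7)}$. Put
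$$k=\Bigl\lceil\frac{\ln n}{2J\ln w}\Bigr\rceil,\qquad g=1/k,\qquad L=Jk,\qquad H=\lceil\log_2n\rceil .$$

*The lists.* Take a complete binary tree with $H$ levels, and replace each node by a downward path of $L$ ***registers***, called a ***limb***. Divide each limb into $J$ ***stretches*** of $k$ registers. The $i$-th register $v$ of a limb has one step $(v,\sigma)$ for each string $\sigma\in[w]^{L+i}$.

A string at a child of $v$ is ***compatible*** with $\sigma$ if deleting its last symbol leaves:

- $\sigma$ itself, when the child is in the same limb;
- the first or second half of $\sigma$, when the child begins the left or right limb below.

The list of $(v,\sigma)$ outputs $0$ if an incompatible step of a child is $1$. Otherwise it outputs $1$ if any step of a child is $1$. Children precede parents in the order of steps. A final step $T$ has a list that outputs $1$ if any step of the top register is $1$. Since $w^{2L}\le nw^{2J}$, we have $T=O(n^2\log n)$. The depth is $O(HL)$.

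*The distribution.* Draw a fair bit $\chi$. Independently for each register $v$, draw:

- a uniform digit $d_v\in[w]$;
- a ***letter***, which is $\mathsf G$ with probability $\alpha$ and $\mathsf B$ otherwise;
- a uniform coin $\omega_v\in[0,1]$.

The top register has value $1^Ld_v$. Every other register $v$ has the value that ends in $d_v$ and is compatible with its parent's value.

If $\chi=0$, no register is stated or active. If $\chi=1$, a register is ***stated*** when none of its proper ancestors has a coin below $g$, and the top register is ***active***. An active register is a ***source*** if its letter is $\mathsf G$ and its coin is below $g$ (if it is stated) or below $2g$ (if it is not). The children of an active non-source are active. Every stated register is thus active.

In an active register, the step named by its value receives the register's letter as its type. All other steps have type $\mathsf Q$. In each register $v$ that is not stated, the author omits the steps whose strings end in $d_v$. Nothing else is omitted.

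Call the outcome a ***failure*** if some stretch has more than $\kappa k$ letters $\mathsf B$, or some bottom register is an active non-source. The first has probability at most $2nJ\cdot2^k(1-\alpha)^{\kappa k}\le2Jn^{-a-6}$. The second has probability at most $n(1-\alpha g)^{HL}\le n^{-a-6}$. The plan is the distribution conditioned on no failure.

Without failure, induction from the bottom shows that $y$ has a $1$ exactly at the value of each active register, and that $y_T=\chi$.

*Imbalance.* Before conditioning, define $y$ by this description. The text then depends only on $\chi$, the digits, and the coins, because every $1$ in an unstated register is omitted.

Let $t=(v,\sigma)$. Whether $\tau_t\ne\mathsf Q$ does not depend on the letter of $v$. When $\tau_t\ne\mathsf Q$, that letter affects only $\tau_t$ and the types at descendants of $v$, which precede $t$. So every step is balanced. Conditioning raises the imbalance to $O(Tn^{-a-6})=O(n^{-a-3})$.

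*Omissions.* Condition on $\chi$, all letters, the set of sources, and the digits of active registers. These determine $\tau$ and whether there is a failure. The digit of an inactive register is still uniform, so each of its steps is omitted with probability $1/w\le1-\eta$. It remains to bound the probability that an active register $v$ is not stated.

Call a stated register a ***cut*** if its letter is $\mathsf B$ and its coin is below $g$. An active register is unstated exactly when it lies strictly below a cut. The cuts form an antichain of active registers with letter $\mathsf B$. The conditional probability of each such antichain is proportional to a product, over active registers, of these factors:

| | source | non-source, letter $\mathsf G$ | letter $\mathsf B$ |
|---|---|---|---|
| strictly below a cut | $2g$ | $1-2g$ | $1$ |
| not below a cut | $g$ | $1-g$ | $g$ if a cut, else $1-g$ |

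Deleting a register $u$ from the antichains that contain it is injective, and divides each product by the same ratio $r_u$. Hence $u$ is a cut with probability at most $r_u$.

In $r_u$, the register $u$ contributes $g/(1-g)\le2g$. Among the active registers strictly below $u$, a source contributes $2$. A non-source contributes at most $1-g$ if its letter is $\mathsf G$, and $1/(1-g)$ if it is $\mathsf B$.

Let $\Lambda$ be the number of sources below $u$. Let $F$ be the number of stretches that consist entirely of active non-sources strictly below $u$. Each of these contributes at most $(1-g)^{(1-2\kappa)k}\le e^{-0.9}$. Every other contributing stretch contains $u$ or a source, and its non-sources contribute at most $(1-g)^{-\kappa k}\le1.5$. So
$$r_u\le3g\cdot3^\Lambda e^{-0.9F}.$$

The active tree rooted at $u$ has $\Lambda$ leaves, and hence $\Lambda-1$ branching registers. Each ends a limb of active non-sources, and all but at most one of these limbs lie strictly below $u$. Therefore $F\ge J(\Lambda-2)$, which gives $r_u\le27g\,e^{-F/2}$.

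If an ancestor $u$ of $v$ lies $i\ge1$ stretches above that of $v$, then $F\ge i-1$. Each stretch has at most $\kappa k$ letters $\mathsf B$. So $v$ is unstated with probability at most
$$\kappa k\cdot27g\Bigl(1+\sum_{i\ge1}e^{-(i-1)/2}\Bigr)<100\kappa=1-\eta .\qquad\square$$

**Theorem 6.2 (Authors Who Omit Little)** *For every class $\mathcal C$, the following are equivalent:*

*(i) for some constant $\eta<1$, chains over $\mathcal C$ are learnable from all $\eta$-mentioning sensors;*

*(ii) for some constant $\alpha<1$, $\mathcal C$ is weakly learnable at purity $\alpha$.*

*Moreover, (ii) follows even if (i) is assumed only for chains of depth $O(\log^2n)$.*

**Proof:** Given (ii), apply Theorem 4.1 with $\eta=(1+\alpha)/2$. Given (i), choose $a$ so that the learner uses fewer than $n^a$ texts when $T\le n^3$, there are $nT$ premises, and $\varepsilon=\delta=1/20$. Apply Lemmas 6.1 and 5.1. Small $n$ are handled by adding irrelevant variables. □

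Linear threshold rules are the main example of a learnable class in [Michael, 2009]. For them we use a subexponential form of Learning with Errors [Regev, 2009].

**Assumption (LWE).** There are an odd modulus $q=\mathrm{poly}(k)$, at least $5$, and a distribution of integer errors with $|e|\le q/8$, for which the following holds. For a uniform secret $s\in\mathbb Z_q^k$ and uniform vectors $a$, no circuits of size $2^{O(k^{0.51})}$ distinguish samples $(a,\langle a,s\rangle+e)$ from uniform samples with constant advantage.

Polynomial thresholds have been used to derive hardness of noisy halfspace learning from LWE by Diakonikolas *et al.* [2022] and Tiegel [2023]. We give the short one-sided argument that we need.

**Corollary 6.3 (Linear Threshold Rules)** *Under the LWE assumption, there is no constant $\eta<1$ for which chains of linear threshold rules are learnable from all $\eta$-mentioning sensors. This holds even with empty exception lists and depth $O(\log^2n)$.*

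**Proof:** An exception list followed by a threshold default is itself a threshold function: give the exceptions dominating, geometrically decreasing weights. By Theorem 6.2, it suffices to rule out weak learning at each constant purity $\alpha<1$.

Let $P$ be the law of $(a,v)$ with $v=\langle a,s\rangle+e \bmod q$. Let $Q$ be the same with $(q+1)/2$ added to $v$. Represent residues in $(-q/2,q/2)$, let $a_{j,i}$ represent $2^ia_j$, and let $s_{j,i}$ be the binary digits of $s_j$.

The integer $z=\sum_{j,i}s_{j,i}a_{j,i}-v$ is within $q/8$ of a multiple of $q$ under $P$. It is at least $q/4$ from every multiple under $Q$. The terms for different $j$ are independent, centered, and of size $O(q\log q)$. By Hoeffding's inequality, $P(|z|\le Iq)\ge\alpha$ for some $I=O(\sqrt k\log q)$. The polynomial
$$-\prod_{i=-I}^{I}\bigl((z-iq)^2-q^2/16\bigr)$$
is therefore positive with probability at least $\alpha$ under $P$, and never under $Q$.

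Its positivity is a threshold function of the $n=2^{O(\sqrt k\log^2k)}$ monomials of degree at most $4I+2$ in the bits of the $a_{j,i}$ and $v$. A weak learner would separate $P$ from $Q$ in time $\mathrm{poly}(n)$, and its success can be tested by sampling. For uniform samples $P=Q$. This contradicts the assumption. □

## 7 Does it Help if Omissions are Random?

We turn to authors who may say very little, and ask for time polynomial in $1/\eta$. Here even an author who ignores the content of the event can be made to hide contamination.

The plan uses several generations of events, each much more likely than the one before. The reasoning in a generation starts in its own layer. The previous generation has already started by then, and its exceptions override that layer's defaults. We are thus free to bias its blocks slightly, so as to cancel what the new generation reveals. The cancellation only has to work on a few steps at a time, as in bounded indistinguishability [Bogdanov *et al.*, 2016].

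**Lemma 7.1 (Plans with Independent Omissions)** *Fix a positive integer $a$. For all $n$ and $\alpha\le1/2$ there is an independent plan with $n\le T\le\mathrm{poly}(n,1/\alpha)$ steps, rate $\eta=T^{-2}$, and imbalance at most $1/(20T^a)$ at purity $\alpha$.*

**Proof:** Fix the constants $k=a+1$, $d=6a+13$, $p=24(k+1)$, $r=kp$, and $\Delta=kr$. Let $\lambda$ be $n+\lceil1/\alpha\rceil$ plus a sufficiently large constant. Put $\rho=\lambda^{4k+4}$ and $W=\rho^5$. Choose a prime $q\in[\lambda,2\lambda]$, and put $R=rq$.

*States.* We draw strings $s_d,\dots,s_1$, called ***states***. The state $s_d$ is a fair bit. Given $s_j$ with $j\ge2$:

- draw $\theta_j$ uniformly from $\{i/(\Delta+2):1\le i\le\Delta+1\}$;
- draw $u_j\in\{0,1\}^R$ with independent bits of mean $\theta_j$;
- for each bit of $s_j$, draw a group of $k+1$ ***shares***, all zero if the bit is $0$, and a uniform nonzero string if it is $1$.

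The state $s_{j-1}$ consists of $u_j$ and these shares. Each state has $O(\lambda)$ bits.

*The lists.* There are $d$ layers. Layer $j$ consists of $W$ consecutive ***cells***, followed by one state step for each bit of $s_j$. Each cell has a ***batch*** of $\lambda^2$ steps for each bit of $s_j$. Thus $n\le T\le\rho^6$.

Give each cell step $t$ its own set $S_t\subseteq[R]$ of size $r$: the graph, on $r$ fixed points, of a polynomial of degree below $p$ over $\mathbb F_q$ [Kautz and Singleton, 1964]. There are $q^p\ge T$ such graphs, and any two share fewer than $p$ points. So no $S_t$ is covered by $k$ sets that are other graphs or singletons. For $t$ in layer $j\ge2$, put $\mathrm{pad}_t=\bigvee_{i\in S_t}u_j[i]$.

The lists of layer $j$ are as follows. They read $s_{j-1}$ from the state steps of layer $j-1$, and items that refer to it are absent when $j=1$.

- A cell step $t$ outputs $1$ if $\mathrm{pad}_t=1$. Otherwise it outputs $0$ if $s_{j-1}\ne0$ or some step in an earlier cell of the layer is $1$.
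- A state step outputs $1$ if one of its shares is $1$. Otherwise it outputs $0$ if $s_{j-1}\ne0$. Otherwise it outputs $1$ if some step in one of its batches is $1$.

*Generations.* Give each cell step an independent letter, $\mathsf G$ with probability $\alpha$ and $\mathsf B$ otherwise. Draw independent uniform indices $N_j\in[W]$. Let $\Omega$ comprise all the random choices so far.

Call a cell step of layer $j$ ***live*** if the bit of $s_j$ for its batch is $1$. Let $z_j^N$ be the vector, over all cell steps of layer $j$, that indicates the live steps of cell $N$ with letter $\mathsf G$. It has $O(\lambda^3)$ ones.

For $i\in[d]$, ***generation*** $i$ assigns types and values as follows. All types not listed are $\mathsf Q$.

| Layer | Steps typed by their letter | Cell values | State values |
|---|---|---|---|
| $j<i$ | none | $0$ | $0$ |
| $j=i$ | live steps of cells $N_j,\dots,W$ | $z_j^{N_j}$ | $s_j$ |
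| $j>i$ | all live steps | $\mathrm{pad}$ | $s_j$ |

These are the values that the lists produce, provided that every batch contains a letter $\mathsf G$ and every $u_j$ is nonzero. The proviso fails with probability $e^{-\Omega(\lambda)}$.

*Claim.* Fix $j\ge2$ and $s_j$. For every vector $z$ over the cell steps of layer $j$ with $O(\lambda^3)$ ones, there is a function $\Phi_z(\theta_j,s_{j-1})$, bounded by $O(\lambda^{4k})$, such that
$$\mathbb E\bigl[\Phi_z\cdot F(s_{j-1},\mathrm{pad})\bigr]=F(0,z)$$
for every $F$ that depends on at most $k$ of its argument bits.

To prove this, drop the index $j$. By linearity, assume that $F$ is a product of complements of at most $k$ chosen bits. Then $F=F'\prod_{i\in U}(1-u[i])$, where $F'$ involves only shares and $|U|\le\Delta$. By the covering property, $S_t\subseteq U$ exactly when $\mathrm{pad}_t$ is chosen. The shares are independent of $(\theta,u)$, so we treat the two factors separately.

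By Lagrange interpolation, there is a bounded function $\ell(\theta)$ with $\mathbb E[\ell(\theta)f(\theta)]=f(0)$ for all polynomials $f$ of degree at most $\Delta$. For $S\subseteq[R]$ let
$$\psi_S=\ell(\theta)\prod_{i\in S}\frac{\theta-u[i]}{\theta(1-\theta)} .$$
Then
$$\mathbb E\Bigl[\psi_S\prod_{i\in U}(1-u[i])\Bigr]=\mathbf 1[S\subseteq U]\cdot\mathbb E\bigl[\ell(\theta)(1-\theta)^{|U\setminus S|}\bigr]=\mathbf 1[S\subseteq U].$$
Let $\Phi'=\sum_E(-1)^{|E|}\psi_{\bigcup_{t\in E}S_t}$, over sets $E$ of at most $k$ ones of $z$. By inclusion–exclusion, $\mathbb E[\Phi'\prod_{i\in U}(1-u[i])]$ is $1$ if no chosen pad has $z_t=1$, and $0$ otherwise. Also $|\Phi'|=O(\lambda^{3k})$.

For a nonzero group $G$ of shares, containing $m_G$ ones, let $\phi_G=(2^{k+1}-1)(-1)^{m_G+1}$. A function $f$ of at most $k$ of these shares is orthogonal, on the full cube, to their parity. Hence $\mathbb E[\phi_Gf]=f(0)$, and in particular $\mathbb E\phi_G=1$.

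Let $\Phi''=\sum_E\prod_{G\in E}(\phi_G-1)$, over sets $E$ of at most $k$ nonzero groups. In $\mathbb E[\Phi''F']$, terms with a group that $F'$ does not read vanish. The others sum to the product of $\phi_G$ over the nonzero groups that it reads. So $\mathbb E[\Phi''F']=F'(0)$, and $|\Phi''|=O(\lambda^k)$. Taking $\Phi_z=\Phi'\Phi''$ proves the claim.

*The distribution.* Let $\mathbb E_j$ denote averaging over the letters of layer $j$ only. For $j\ge2$ define
$$\xi_j=\frac1W\sum_{N=1}^W\bigl(\mathbb E_j\Phi_{z_j^N}-\Phi_{z_j^N}\bigr),\qquad w_d=1,\qquad w_{j-1}=1+\rho\,\xi_jw_j .$$
Give the pair $(i,\Omega)$ the signed weight $\rho^iw_i(\Omega)\Pr[\Omega]/\sum_{l=1}^d\rho^l$. Since $\mathbb E_j\xi_j=0$, the total weight is $1$, and $s_d=1$ has weight $1/2$.

Given everything but the letters of layer $j$, the summands of $\xi_j$ are independent, centered, and bounded by $\rho$. By Hoeffding's inequality, $|\xi_j|\le1/(3\rho)$ except with probability $e^{-\Omega(\lambda)}$. When this holds for all $j$, every $w_i$ lies in $[1/2,3/2]$. In all cases $|w_i|\le\mathrm{poly}(\lambda)$.

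Discard the outcomes that violate these bounds on $\xi_j$ or the earlier proviso, and renormalize. The result is a probability distribution within $e^{-\Omega(\lambda)}$ of the signed one in $L_1$ distance. With an independent $K$ of rate $T^{-2}$, it is our plan.

*Imbalance.* Fix $K$ with $|K|\le k$, and a cell step $t$ in a layer $j\ge2$. We show that $t$ is exactly balanced under the signed weights, with the values in the table. Balance is a linear condition, so we may check it term by term.

Generations $i>j$ have $\tau_t=\mathsf Q$. For $i<j$, the values do not depend on letters in layers after $i$. Expand
$$w_i=\sum_{i'=i}^d\ \prod_{l=i+1}^{i'}\rho\,\xi_l .$$
A term with $i'<j$ is balanced, since the letter of $t$ affects only $\tau_t$. A term with $i'\ge j$ and $i\le j-2$ contains $\xi_{j-1}$. Neither its other factors nor $(\tau_t,V_t)$ depend on the letters of layer $j-1$, so it averages to zero.

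What remains is generation $j$ with weight $\rho^jw_j$, and generation $j-1$ with weight $\rho^jw_j\xi_j$. In the latter, the summands $\mathbb E_j\Phi_{z_j^N}$ give balanced terms, since they do not depend on the letter of $t$. For each $N$, we pair the summand $-\Phi_{z_j^N}$ with the part of generation $j$ where $N_j=N$.

Fix $s_j$, all choices for later layers, and the letters of layer $j$. This fixes $w_j$. In generation $j-1$, once $N_{j-1}$ and the letters of layer $j-1$ are also fixed, every value before the state of layer $j$ is $0$, a bit of $s_{j-1}$, or a pad. By the claim, weighting by $\Phi_{z_j^N}$ gives $y_K$ exactly the value that it has in generation $j$ with $N_j=N$. The two generations also agree on $y_T$, and on all types from cell $N$ of layer $j$ onward.

If $t$ lies in cell $N$ or later, the paired terms therefore cancel. If $t$ lies before cell $N$, its letter affects nothing except possibly $\tau_t$, and both terms are balanced.

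State steps always have type $\mathsf Q$. A step of layer $1$ has another type only in generation $1$, which has probability at most $2\rho^{1-d}\le2T^{-a-2}$. Finally, $\Pr[|K|>k]\le(T\eta)^{k+1}=T^{-a-2}$. The imbalance of the plan is thus at most $T\bigl(3T^{-a-2}+e^{-\Omega(\lambda)}\bigr)\le1/(20T^a)$. □

**Theorem 7.2 (Authors Who Say Little)** *For every class $\mathcal C$, the following are equivalent, where in (i) and (ii) a single learner must handle every $\eta>0$ in time polynomial in $1/\eta$:*

*(i) chains over $\mathcal C$ are learnable from all $\eta$-mentioning sensors;*

*(ii) chains over $\mathcal C$ are learnable from independent sensors;*

*(iii) $\mathcal C$ is reliably learnable.*

**Proof:** Given (iii), apply Theorem 4.1 with $\alpha=\eta/2$ to obtain (i). Clearly (i) implies (ii).

Given (ii), choose $a$ so that the learner uses fewer than $T^a$ texts when there are at most $T^2$ premises, $\eta=T^{-2}$, and $\varepsilon=\delta=1/20$. Lemmas 7.1 and 5.1 give a weak learner at every purity, with one polynomial bound in $n$ and $1/\alpha$. Lemma 3.1 gives (iii). □

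Both outcomes are represented by familiar classes. Parities are reliably learnable [Kalai and Kanade, 2021], so chains with parity defaults can be learned at any depth and any inverse polynomial rate. Reliably learning conjunctions would yield a learner for DNF formulas [Kalai *et al.*, 2012]. Hence learning chains of decision lists from independent sensors, in time polynomial in $1/\eta$, would yield a non-uniform polynomial-time learner for DNF.

## 8 Conclusions

For text that states its premises, and rules in a known order with known exceptions, we characterized non-uniform efficient learnability at unbounded depth in two regimes. Tolerating some constant rate of adversarial omissions is equivalent to tolerating some constant rate of one-sided contamination. Tolerating every inverse polynomial rate of mention, whether adversarial or random, is equivalent to reliable learning. Whenever learning is possible in either regime, it can be done in layers, provided that the reader withdraws predictions where conflicts concentrate.

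Several questions remain. Theorem 4.1 works whenever $\eta>\alpha$, but Theorem 6.2 does not show that the two critical constants coincide. Theorem 7.2 does not address independent omissions at a fixed constant rate. We also do not know whether the converses can be made uniform, or whether the order of the rules can be learned under the same conditions.

## References

[Barak *et al.*, 2009] B. Barak, M. Hardt, and S. Kale. The Uniform Hardcore Lemma via Approximate Bregman Projections. In *SODA'09*, 2009.

[Bogdanov *et al.*, 2016] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded Indistinguishability and the Complexity of Recovering Secrets. In *CRYPTO'16*, 2016.

[Diakonikolas *et al.*, 2022] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic Hardness of Learning Halfspaces with Massart Noise. In *NeurIPS'22*, 2022.

[Impagliazzo, 1995] R. Impagliazzo. Hard-Core Distributions for Somewhat Hard Problems. In *FOCS'95*, 1995.

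[Joshi *et al.*, 2025] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A Theory of Learning with Autoregressive Chain of Thought. In *COLT'25*, 2025.

[Joshi *et al.*, 2026] N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to Think from Multiple Thinkers. arXiv:2604.24737, 2026.

[Kalai and Kanade, 2021] A. T. Kalai and V. Kanade. Efficient Learning with Arbitrary Covariate Shift. In *ALT'21*, 2021.

[Kalai *et al.*, 2012] A. T. Kalai, V. Kanade, and Y. Mansour. Reliable Agnostic Learning. *JCSS*, 78(5), 2012.

[Kautz and Singleton, 1964] W. H. Kautz and R. C. Singleton. Nonrandom Binary Superimposed Codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

[Kearns and Li, 1993] M. Kearns and M. Li. Learning in the Presence of Malicious Errors. *SIAM Journal on Computing*, 22(4), 1993.

[Malach, 2024] E. Malach. Auto-Regressive Next-Token Predictors are Universal Learners. In *ICML'24*, 2024.

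[Michael, 2007] L. Michael. Learning from Partial Observations. In *IJCAI'07*, 2007.

[Michael, 2009] L. Michael. Reading Between the Lines. In *IJCAI'09*, 2009.

[Michael, 2014] L. Michael. Simultaneous Learning and Prediction. In *KR'14*, 2014.

[Regev, 2009] O. Regev. On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. *JACM*, 56(6), 2009.

[Rivest and Sloan, 1988] R. L. Rivest and R. Sloan. Learning Complicated Concepts Reliably and Usefully. In *AAAI'88*, 1988.

[Schapire, 1990] R. E. Schapire. The Strength of Weak Learnability. *Machine Learning*, 5(2), 1990.

[Shalev-Shwartz, 2012] S. Shalev-Shwartz. Online Learning and Online Convex Optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

[Tiegel, 2023] S. Tiegel. Hardness of Agnostically Learning Halfspaces from Worst-Case Lattice Problems. In *COLT'23*, 2023.
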